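# Sharp $L^p$ Bounds for Convex Best Interpolation and Their Dependence on the Mesh

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\sigma$ be the convex function of least $\|\sigma''\|_2$ that interpolates a convex function $f$ on a mesh whose adjacent intervals have length ratio at most $\rho$. We prove that $\|\sigma''\|_\infty\le\frac43(1+\rho)\|f''\|_\infty$, and that this constant is the best possible over such meshes. For $1\le p<\infty$ the best constant in $L^p$ equals $\rho^{(p-1)|p-2|/(p(p+1))}$ up to absolute factors. A bound independent of the knots, which the natural spline has for every $p$, therefore exists only for $p=1$ and $p=2$. We obtain the corresponding results for minimization in any $L^q$, $1<q<\infty$. For the constraint $\sigma^{(k)}\ge0$ with $k\ge3$, we show that on every fixed mesh of at least $k+5$ points the $k$th derivative admits an $L^p$ bound only for $p=1$ and $p=q$. Thus Shadrin's theorem fails under this constraint, even for equally spaced knots.

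**AMS subject classifications.** 41A05, 41A15, 41A29, 90C25

## 1 Introduction

Let $f\in W^{2,2}[a,b]$ be convex and let $\Delta: a=t_0<t_1<\dots<t_{n+1}=b$ be a mesh. The convex best interpolant of $f$ solves

$$\begin{aligned}&\text{minimize}&&\|\sigma''\|_2\\ &\text{subject to}&&\sigma(t_i)=f(t_i),\quad i=0,\dots,n+1,\\ &&&\sigma\text{ convex on }[a,b],\quad \sigma\in W^{2,2}[a,b].\end{aligned}\tag{1}$$

Let $B_i$ be the hat function with peak at $t_i$. When the second divided differences of the data are positive,

$$\sigma''=\Big(\sum_{i=1}^n\lambda_iB_i\Big)_+,\qquad\text{where}\qquad \langle\sigma'',B_i\rangle=\langle f'',B_i\rangle,\quad i=1,\dots,n.\tag{2}$$

This representation is due to Hornung [7]. It was extended to other norms and to higher derivatives in [9, 13]. Irvine, Marin and Smith [10] solved (2) by Newton's method, whose convergence was proved in [5, 6], and Dontchev and Kalchev [4] studied well-posedness. Qi [14] surveys and extends this theory.

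We ask how large the function computed in (2) can be. By construction $\|\sigma''\|_2\le\|f''\|_2$. But taking the positive part can confine $\sigma''$ to narrow spikes, whose height the $L^2$ norm does not control. Is $\|\sigma''\|_p$ bounded by a multiple of $\|f''\|_p$ for other $p$? In particular, does the solution of (1) come within a constant factor of the least maximal second derivative among convex interpolants, the quantity studied by Iliev and Pollul [8]?

Without the constraint the answer is known. Then $\sigma$ is the natural spline, and $\sigma''$ is the orthogonal projection of $f''$ onto the span of the $B_i$. Ciesielski's argument [1] gives $\|\sigma''\|_p\le3\|f''\|_p$ for all $p$ and all meshes. For splines of higher order, a bound independent of the knots was conjectured by de Boor and proved by Shadrin [15], see also [3]. The closest constrained result known to us is by Lebair and Shen [12]. They use Shadrin's theorem to prove that least squares splines with a nonnegative derivative are uniformly Lipschitz in the maximum norm on quasi-uniform knots. Their estimator has fixed knots, whereas the breakpoints of (2) move with the data. To our knowledge the question has not been considered for (1).

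The answer depends on the local mesh ratio $\rho$. We prove

$$\|\sigma''\|_\infty\le\tfrac43(1+\rho)\,\|f''\|_\infty,\tag{3}$$

with a constant that cannot be lowered for any $\rho\ge1$. For $1\le p<\infty$, the best constant in $\|\sigma''\|_p\le K\|f''\|_p$ over these meshes satisfies

$$\tfrac1{12}\,\rho^{\alpha}\le K\le108\,\rho^{\alpha},\qquad\alpha=\frac{(p-1)\,|p-2|}{p(p+1)}.\tag{4}$$

So the map $f''\mapsto\sigma''$ is bounded independently of the knots in $L^1$ and in $L^2$, but in no $L^p$ between or beyond them. Replacing $\|\cdot\|_2$ in (1) by $\|\cdot\|_q$ moves the second exceptional exponent to $q$. For derivatives of order $k\ge3$ no mesh ratio condition helps: as soon as the mesh has $k+5$ points, the best constant for that single mesh is infinite unless $p\in\{1,q\}$.

Section 2 defines the solution operator for general $k$ and $q$. Section 3 treats convex interpolation and proves (3) and (4). Section 4 treats $k\ge3$, and also constructs a single $C^k$ function whose interpolants have unbounded $k$th derivatives under mesh refinement. Section 5 lists some open problems.

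## 2 The Solution Operator

Fix an integer $k\ge2$ and an exponent $1<q<\infty$, and put

$$\beta:=\frac1{q-1}.$$

Given a mesh $\Delta: a=t_0<\dots<t_{n+k-1}=b$, let $B_1,\dots,B_n$ be the B-splines of order $k$. Here $B_i$ has support $[t_{i-1},t_{i+k-1}]$, and the normalization is the usual one, so that $\sum B_i\le1$. Let $S$ be their span.

The $k$th divided differences of $f$ are positive multiples of $\langle f^{(k)},B_i\rangle$, see [2]. Hence, if $g=f^{(k)}\ge0$, the interpolant $\sigma$ of $f$ with $\sigma^{(k)}\ge0$ and least $\|\sigma^{(k)}\|_q$ is obtained from the solution $u=\sigma^{(k)}$ of

$$\min\big\{\|u\|_q\ \big|\ u\ge0,\ \langle u,B_i\rangle=\langle g,B_i\rangle,\ i=1,\dots,n\big\}.\tag{5}$$

For $0\le g\in L^q[a,b]$ the feasible set is nonempty, closed and convex, so (5) has a unique solution.

**Definition 2.1** *The solution of (5) is denoted by $Tg$. For $1\le p\le\infty$, let $K_p(\Delta)\in[0,\infty]$ be the least constant such that*

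$$\|Tg\|_p\le K_p(\Delta)\|g\|_p\qquad\text{for all }0\le g\in L^q\cap L^p.$$

The operator $T$ is positively homogeneous and fixes its own range. Thus $K_p(\Delta)\ge1$, and $K_q(\Delta)=1$. An affine change of the variable $t$ does not alter $K_p(\Delta)$.

Parts (i) and (ii) of the next lemma are known [9, 13]. Their proofs are short, so we include them.

**Lemma 2.2** *Let $0\le g\in L^q[a,b]$.*

*(i) If $s\in S$ and $s_+^\beta$ is feasible for (5), then $Tg=s_+^\beta$.*

*(ii) If $g>0$ a.e., then $Tg=s_+^\beta$ for some $s\in S$.*

*(iii) If $r_m\ge0$ and $\|r_m\|_q\to0$, then $\|Tg\|_p\le\liminf_m\|T(g+r_m)\|_p$ for $1\le p\le\infty$.*

*(iv) Let $J$ be the support of some $B_i$. If $g=g_1+g_2$, where $g_1\ge0$ is supported to the left of $J$ and $g_2\ge0$ to the right of $J$, then $Tg=Tg_1+Tg_2$.*

**Proof.** (i) Put $u=s_+^\beta$. For every feasible $y$,

$$\|u\|_q^q=\langle u,s\rangle=\langle y,s\rangle\le\langle y,s_+\rangle\le\|y\|_q\|u\|_q^{q-1}.$$

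(ii) The function $s\mapsto\frac1{\beta+1}\int s_+^{\beta+1}-\langle g,s\rangle$ is convex and differentiable on $S$. It tends to $+\infty$ along every ray from the origin, because either $s_+\ne0$ or $\langle g,s\rangle<0$. So it has a minimizer $s$, and stationarity says that $s_+^\beta$ is feasible.

(iii) Since $Tg+r_m$ is feasible for $g+r_m$, we have $\limsup\|T(g+r_m)\|_q\le\|Tg\|_q$. Every weak limit point of $T(g+r_m)$ is feasible for $g$, and hence equals $Tg$. By uniform convexity the convergence is strong in $L^q$. Now pass to a.e. convergent subsequences and use Fatou's lemma.

(iv) A feasible function vanishes on the support of each B-spline whose prescribed moment is zero. Also, no B-spline is nonzero on both sides of $J$. The feasible set for $g$ is therefore the sum of the feasible sets for $g_1$ and $g_2$, whose members have disjoint supports. The objective $\|u\|_q^q$ splits accordingly. $\square$

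By (iii) with $r_m=1/m$, it suffices to prove upper bounds on $K_p(\Delta)$ for $g>0$. Then (ii) applies.

## 3 Convex Interpolation

In this section $k=2$, so $B_i(t_i)=1$ and every $s\in S$ vanishes at $a$ and $b$. The *local mesh ratio* $\rho(\Delta)$ is the largest quotient of the lengths of two adjacent knot intervals, taken in either order. For $\rho\ge1$ put

$$K_p(\rho):=\sup\{K_p(\Delta)\mid\rho(\Delta)\le\rho\}.$$

We also set

$$\kappa:=\frac{2(\beta+1)}{\beta+2}=\frac{2q}{2q-1},\qquad\omega:=\frac{|p-q|}{p+q-1}\quad(p<\infty).$$

### 3.1 Flanks

Let $s\in S$, $u=s_+^\beta$ and $u_i=u(t_i)$. We call a knot *positive* or *negative* if $s$ is so at that knot. A *flank* $e$ is a positive knot $t_i$ together with an adjacent knot interval $I$. If $t_j$ is the other endpoint of $I$, we say that $e$ *ends at* $t_j$ and write $e\to j$. Define

$$\theta_e:=\frac{s(t_i)}{s(t_i)-s(t_j)}\ \text{ if $t_j$ is negative},\qquad\theta_e:=1\ \text{ otherwise}.$$

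In the coordinate $x=|t-t_i|/|I|\in[0,1]$ we have

$$u\ge u_i(1-x/\theta_e)_+^\beta\quad\text{on }I,$$

with equality if $t_j$ is negative. Since $1-x\ge1-x/\theta_e$, every flank satisfies

$$\int_IuB_i\,dt\ge\frac{|I|\,u_i\theta_e}{\beta+2}.\tag{6}$$

If $t_j$ is negative, then for $1\le p<\infty$

$$\int_Iu^p\,dt=\frac{|I|\,u_i^p\,\theta_e}{p\beta+1},\qquad\int_IuB_j\,dt=\frac{|I|\,u_i\theta_e^2}{(\beta+1)(\beta+2)}.\tag{7}$$

### 3.2 The Upper Bound in the Maximum Norm

As in the linear case [1], we look at a knot where the maximum is attained. Diagonal dominance is lost, and the equation at the next knot is needed as well.

**Proposition 3.1** *If $\rho(\Delta)\le\rho$, then $K_\infty(\Delta)\le\max\{(\beta+2)/2,\ \kappa(1+\rho)\}$.*

**Proof.** Let $0<g\le1$ and $u=Tg=s_+^\beta$. The maximum $H$ of $u$ is attained at a positive knot $t_i$. Since $\langle u-g,B_i\rangle=0$, the integral of $(u-g)B_i$ over one of the two adjacent intervals is nonpositive. After a reflection we may assume that this interval is $I=[t_i,t_{i+1}]$. In the coordinate $x$ on $I$,

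$$\int_0^1(1-x)u\,dx\le\int_0^1(1-x)g\,dx\le\frac12.\tag{8}$$

If $t_{i+1}$ is not negative, (6) and (8) give $H\le(\beta+2)/2$.

Suppose that $t_{i+1}$ is negative, so that $t_{i+1}<b$. We may also suppose that $H>\kappa$. Write $\theta$ for the parameter of this flank, and put

$$m:=\int_0^1u\,dx=\frac{H\theta}{\beta+1},\qquad M:=\int_0^1g\,dx\le1.$$

By (7) and $H>\kappa$,

$$\int_0^1xu\,dx=\frac{m\theta}{\beta+2}\le\min\Big\{\frac m2,\ \frac{m^2}2\Big\}.$$

Among functions with $0\le g\le1$ and integral $M$, the indicator of $[0,M]$ has the least first moment. Thus $\int_0^1xg\,dx\ge M^2/2$. Inserting these estimates in (8) gives

$$m\le1\qquad\text{and}\qquad m-\frac{m^2}2\le M-\frac{M^2}2.$$

The function $y-y^2/2$ is strictly increasing on $[0,1]$. Hence $M\ge m$, and

$$\langle g,B_{i+1}\rangle\ge|I|\,m^2/2.$$

Let $I'=[t_{i+1},t_{i+2}]$. Because $s(t_{i+2})\le s(t_i)$, the function $u$ on $I'$ lies below the rescaled mirror image of $u$ on $I$. Therefore

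$$|I|\,\frac{m^2}2\le\langle g,B_{i+1}\rangle=\langle u,B_{i+1}\rangle\le(|I|+|I'|)\,\frac{m\theta}{\beta+2}.$$

As $|I'|\le\rho|I|$ and $m=H\theta/(\beta+1)$, this gives $H\le\kappa(1+\rho)$. $\square$

### 3.3 The Upper Bound in $L^p$

Every $v\in S$ satisfies $\langle Tg,v\rangle=\langle g,v\rangle\le\langle g,v_+\rangle$. We choose $v$ to equal $(Tg)^{p-1}$ at the positive knots. At the negative knots we push it as far down as a lower bound on $\langle Tg,v\rangle$ permits.

**Proposition 3.2** *If $\rho(\Delta)\le\rho$ and $1\le p<\infty$, then $K_p(\Delta)\le36(\beta+2)\rho^{\omega(1-1/p)}$.*

**Proof.** The case $p=1$ follows by letting $p\downarrow1$, so let $p>1$ and $p'=p/(p-1)$. Let $g>0$ and $u=Tg=s_+^\beta$. For a flank $e=(t_i,I)$ put

$$A_e:=|I|\,u_i^p\,\theta_e,\qquad D_e:=|I|\,u_i\theta_e^2,\qquad A:=\sum_eA_e.$$

On each knot interval $u$ is largest at an endpoint, so $\|u\|_p^p\le A$.

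At least one flank ends at each negative knot $t_j$, because $\langle u,B_j\rangle=\langle g,B_j\rangle>0$. We may therefore define

$$\nu_j:=\frac{\sum_{e\to j}A_e}{2\sum_{e\to j}D_e},\qquad v:=\sum_{t_i\text{ positive}}u_i^{p-1}B_i-\sum_{t_j\text{ negative}}\nu_jB_j.$$

By (6), the first sum contributes at least $A/(\beta+2)$ to $\langle u,v\rangle$. By (7), the second subtracts at most $A/(2(\beta+1)(\beta+2))$. Hence

$$\langle u,v\rangle\ge\frac A{2(\beta+2)}.\tag{9}$$

Next we estimate $v_+$. It vanishes on intervals with no positive endpoint. Bounding it on the other intervals by its height and the length of its support, we get $\int v_+^{p'}\le\sum_eV_e$, where

$$V_e:=|I|\,u_i^p\,\frac{u_i^{p-1}}{u_i^{p-1}+\nu_j}\ \text{ if $e$ ends at a negative knot $t_j$},\qquad V_e:=|I|\,u_i^p\ \text{ otherwise}.$$

If $\theta_e\ge1/2$, then $V_e\le2A_e$.

Let $\theta_e<1/2$. Then $e$ ends at a negative knot $t_j$ with $\mu:=-s(t_j)>s(t_i)$, and $V_e\le|I|u_i^{2p-1}/\nu_j$. Note that $|I|u_i^{2p-1}D_e=A_e^2$. So if $e$ is the only flank ending at $t_j$, we again have $V_e\le2A_e$.

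Otherwise let $e'=(t_{i'},I')$ be the second flank ending at $t_j$, and put

$$X:=\frac{u_i}{u_{i'}},\qquad Y:=\frac{\theta_e}{\theta_{e'}},\qquad\eta:=\frac{|I|}{|I'|}\in[\rho^{-1},\rho].$$

Then

$$\frac{A_e}{A_{e'}}=\eta X^pY,\qquad Y=X^{q-1}\,\frac{s(t_{i'})+\mu}{s(t_i)+\mu}\ge\frac{X^{q-1}}2,$$

and

$$V_e\le\frac2{A_e+A_{e'}}\Big(A_e^2+A_eA_{e'}\frac{X^{p-1}}Y\Big).\tag{10}$$

For any $\tau\in[-1,1]$ we have $A_eA_{e'}\le(A_e/A_{e'})^\tau(A_e+A_{e'})^2$. Choose

$$\tau:=\frac{q-p}{p+q-1}\in(-1,1),$$

for which $p\tau+p-1=(q-1)(1-\tau)$ and $|\tau|=\omega$. Then

$$\Big(\frac{A_e}{A_{e'}}\Big)^\tau\frac{X^{p-1}}Y=\eta^\tau\Big(\frac{X^{q-1}}Y\Big)^{1-\tau}\le4\rho^\omega.$$

So (10) yields $V_e\le2A_e+8\rho^\omega(A_e+A_{e'})$.

Each flank plays the role of $e'$ at most once. Summing over $e$ gives $\int v_+^{p'}\le18\rho^\omega A$. By (9) and Hölder's inequality,

$$\frac A{2(\beta+2)}\le\langle g,v_+\rangle\le\|g\|_p\,(18\rho^\omega A)^{1/p'}.$$

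Since $\|u\|_p\le A^{1/p}$, the result follows. $\square$

### 3.4 Chains of Spikes

For the lower bounds we start from $s$ and construct $g$. We take $s_+^\beta$ to be a chain of narrow spikes and replace each spike by a lower and wider block. The widening increases the moment at the next knot. This is compensated by removing the left flank of the following spike.

Let $\eta>0$ and $N\ge2$. Consider any mesh that contains consecutive interior knots

$$Q_0<P_1<Q_1<\dots<P_N<Q_N,\qquad P_j-Q_{j-1}=\eta,\quad Q_j-P_j=1.$$

Fix positive numbers $c_1,\dots,c_N$ and $m_0,\dots,m_N$, and put $c_0=c_{N+1}=0$. For $\epsilon>0$ define $s_\epsilon\in S$ by

$$s_\epsilon(P_j)=c_j^{q-1},\qquad s_\epsilon(Q_j)=-m_j/\epsilon,$$

with value zero at all other knots. Let $u_\epsilon=(s_\epsilon)_+^\beta$.

**Lemma 3.3** *For small $\epsilon$ there is a step function $g_\epsilon\ge0$ with $Tg_\epsilon=u_\epsilon$. It equals a constant of size $O(\epsilon^2)$ on $[Q_0,P_1]$, equals $\gamma_j$ on a subinterval of $[P_j,Q_j]$ of length $W_j/\gamma_j$ for $j=1,\dots,N$, and vanishes elsewhere. As $\epsilon\to0$,*

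$$W_j\sim\frac{\epsilon\,c_j^q}{\beta+1}\Big(\frac1{m_j}+\frac\eta{m_{j-1}}\Big),\qquad\gamma_j\to\frac{c_j}\kappa\cdot\frac{(1+\eta m_j/m_{j-1})^2}{1+\eta(c_{j+1}/c_j)^{2q-1}}.\tag{11}$$

**Proof.** The right and left flanks at $P_j$ have $\theta_e\sim\epsilon c_j^{q-1}/m_j$ and $\theta_e\sim\epsilon c_j^{q-1}/m_{j-1}$, respectively. Let $F_j$ and $E_j$ be the moments of $u_\epsilon$ against the hat functions at $P_j$ and $Q_j$. By (7),

$$F_j\sim\frac{\epsilon\,c_j^q}{\beta+1}\Big(\frac1{m_j}+\frac\eta{m_{j-1}}\Big),\qquad E_j\sim\frac{\epsilon^2\,(c_j^{2q-1}+\eta c_{j+1}^{2q-1})}{(\beta+1)(\beta+2)\,m_j^2}.$$

All other moments of $u_\epsilon$ vanish.

Put $g_\epsilon=2E_0/\eta$ on $[Q_0,P_1]$. This piece has moment $E_0$ at both $Q_0$ and $P_1$. Next put

$$W_1:=F_1+E_1-E_0,\qquad W_j:=F_j+E_j\ \ (j\ge2),\qquad\gamma_j:=\frac{W_j^2}{2E_j},$$

and let $g_\epsilon=\gamma_j$ on $[P_j,P_j+2E_j/W_j]$. The length of this interval is $O(\epsilon)$, so it lies in $[P_j,Q_j]$ for small $\epsilon$. The block has mass $W_j$, moment $E_j$ at $Q_j$, and hence moment $W_j-E_j$ at $P_j$.

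Thus $g_\epsilon$ and $u_\epsilon$ have the same moments, and Lemma 2.2(i) gives $Tg_\epsilon=u_\epsilon$. The limits (11) follow by substitution. $\square$

### 3.5 Sharpness

**Theorem 3.4** *Let $k=2$, $1<q<\infty$ and $\rho\ge1$. Then*

$$K_\infty(\rho)=\max\Big\{\frac{2q-1}{2(q-1)},\ \frac{2q}{2q-1}\,(1+\rho)\Big\}.\tag{12}$$

*For $1\le p<\infty$,*

$$\frac1{12}\,\rho^{\alpha}\le K_p(\rho)\le36\,\frac{2q-1}{q-1}\,\rho^{\alpha},\qquad\alpha:=\frac{(p-1)\,|p-q|}{p\,(p+q-1)}.\tag{13}$$

*The same statements hold if the supremum is restricted to meshes whose longest interval is at most $\rho$ times the shortest. In particular, $\sup_\Delta K_p(\Delta)<\infty$ if and only if $p\in\{1,q\}$.*

**Proof.** Since $\beta+2=(2q-1)/(q-1)$, the upper bounds are Propositions 3.1 and 3.2.

For the lower bounds we use the mesh of Section 3.4, with $\eta\in\{\rho,1/\rho\}$ and one further interval of length 1 at each end. Its longest interval is at most $\rho$ times its shortest.

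*The case $p=\infty$.* Fix $r,\delta\in(0,1)$, and choose $N$ with $r^{N-1}\le1/(1+\rho)$. Take $\eta=\rho$, $c_j=r^{j-1}$ and $m_j=\delta^j$. Then $\|u_\epsilon\|_\infty=1$, while (11) gives

$$\lim_{\epsilon\to0}\|g_\epsilon\|_\infty\le\frac{(1+\rho\delta)^2}{\kappa\,(1+\rho r^{2q-1})}.$$

The choice of $N$ ensures that the last block also obeys this bound. Letting $\delta\to0$ and $r\to1$, we obtain $K_\infty(\rho)\ge\kappa(1+\rho)$.

The first entry in (12) is attained on the uniform mesh with $n=1$. There $g=1$ gives $Tg=\frac{\beta+2}2B_1^\beta$.

*The case $p<\infty$.* For $p=1$ the lower bound is trivial, so let $p>1$. Take $\eta=\rho$ if $p\ge q$ and $\eta=1/\rho$ if $p<q$. Put

$$m_j=\eta^{-j}\quad(0\le j\le N),\qquad c_j=\eta^{-j/(p+q-1)}\quad(1\le j\le N).$$

Then $c_j^{p+q-1}=m_j$ and $\eta m_j/m_{j-1}=1$. Also $\eta(c_{j+1}/c_j)^{2q-1}=\rho^\omega$ for $j<N$.

By (7), each of the $2N$ flanks contributes asymptotically the same amount to the integral of $u_\epsilon^p$, and

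$$\|u_\epsilon\|_p^p\sim\frac{2N\epsilon}{p\beta+1}.$$

By Lemma 3.3,

$$\|g_\epsilon\|_p^p=\sum_{j=1}^NW_j\gamma_j^{p-1}+O(\epsilon^{2p})\sim\frac{2\epsilon}{\beta+1}\Big(\frac4\kappa\Big)^{p-1}\Big(\frac{N-1}{(1+\rho^\omega)^{p-1}}+1\Big).$$

Let $\epsilon\to0$ and then $N\to\infty$. Using $\kappa>1$ and $\frac{\beta+1}{p\beta+1}\ge\frac1p\ge3^{1-p}$, we get

$$K_p(\rho)^p\ge\frac{\beta+1}{p\beta+1}\Big(\frac{\kappa(1+\rho^\omega)}4\Big)^{p-1}\ge\Big(\frac{\rho^\omega}{12}\Big)^{p-1}.$$

Since $\alpha=\omega(1-1/p)$, this proves (13). $\square$

**Illustration to problem (1).** For $q=2$, (12) and (13) become (3) and (4). On equally spaced knots the best constant in the maximum norm, over all $n$, is $8/3$. It exceeds the unconstrained bound 3 as soon as $\rho>5/4$. Since $\lambda_i$ in (2) is the value of the linear spline at $t_i$, we also obtain an a priori estimate for the root sought by Newton's method:

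$$\max_i\lambda_i\le\tfrac43(1+\rho)\|f''\|_\infty.$$

Minimizing in $L^q$ with large $q$ does not remove the dependence on the mesh. As $q\to\infty$, the constant (12) tends to $1+\rho$.

## 4 Higher-Order Convexity

Now let $k\ge3$ and $n\ge5$. In Section 3, unequal knot intervals made two neighbouring spikes unequal in weight. For $k\ge3$ the spikes can sit between the knots, and their positions produce the same effect on a fixed mesh.

### 4.1 A Nonnegative Spline with Two Double Zeros

Denote the last $k+5$ knots by $\xi_1<\dots<\xi_{k+5}=b$. Let $N_1,\dots,N_5$ be the last five B-splines, so that $N_i$ has support $[\xi_i,\xi_{i+k}]$, and let $S_5$ be their span. All the other B-splines vanish on $[\xi_k,b]$.

We use the Schoenberg–Whitney theorem in its Hermite form.

**Theorem 4.1** [11], [2, Chapter XIII] *Consider $r$ consecutive B-splines of order $k$ with simple knots, and points $x_1\le\dots\le x_r$. Suppose that no point occurs more than $k$ times, and that no knot occurs among the points more than $k-1$ times. If each $x_i$ lies in the interior of the support of the $i$th B-spline, then Hermite interpolation at $x_1,\dots,x_r$ from the span of these B-splines is uniquely solvable.*

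**Lemma 4.2** *Let $z_1\in(\xi_k,\xi_{k+1})$ and $z_2\in(\xi_{k+2},\xi_{k+3})$.*

*(i) There is $w\in S_5$ with $w\ge0$, whose only zeros in $(\xi_1,b)$ are $z_1$ and $z_2$, and with $w''(z_1)>0$ and $w''(z_2)>0$.*

*(ii) There are $\phi_1,\phi_2,\psi_1,\psi_2\in S_5$ with $\phi_i(z_j)=\psi_i'(z_j)=\delta_{ij}$ and $\phi_i'(z_j)=\psi_i(z_j)=0$. Together with $w$ they form a basis of $S_5$.*

*(iii) For fixed $z_2$, we have $w''(z_1)/w''(z_2)\to\infty$ as $z_1\uparrow\xi_{k+1}$.*

**Proof.** As $k\ge3$, the point $z_1$ is interior to the supports of $N_1,N_2,N_3$, and $z_2$ is interior to those of $N_3,N_4,N_5$. Add any point $x\in(\xi_1,b)$ to the list $z_1,z_1,z_2,z_2$. In increasing order, $x$ can be placed first, third or fifth, and in each case Theorem 4.1 applies.

Taking $x=z_1$ gives the functions in (ii), and a function $w$ with $w(z_j)=w'(z_j)=0$ and $w''(z_1)=1$. These five functions are linearly independent. Taking the other values of $x$ shows that $w''(z_2)\ne0$ and that $w$ has no further zero in $(\xi_1,b)$. So $w$ does not change sign, which proves (i) and (ii).

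The coefficient of $N_1$ in $w$ is positive, since $w>0$ on $(\xi_1,\xi_2)$. Rescale so that $w=N_1+\phi$, with $\phi$ in the span of $N_2,\dots,N_5$. Then $\phi$ is the Hermite interpolant of $-N_1$ at $z_1,z_1,z_2,z_2$. The matrix of this $4\times4$ problem is continuous in $z_1$. By Theorem 4.1 it is nonsingular at $z_1=\xi_{k+1}$.

Put $h=\xi_{k+1}-z_1$. We have $N_1(t)=C(\xi_{k+1}-t)^{k-1}$ on $(\xi_k,\xi_{k+1})$ with $C>0$, and $N_1=0$ near $z_2$. The coefficients of $\phi$ are therefore $O(h^{k-2})$. It follows that

$$w''(z_1)=C(k-1)(k-2)h^{k-3}+O(h^{k-2}),\qquad w''(z_2)=O(h^{k-2}),$$

which proves (iii). $\square$

### 4.2 Unboundedness on a Fixed Mesh

Fix $z_1,z_2$ and $w$ as in Lemma 4.2. Given heights $c_1,c_2>0$ and dilation factors $L_1,L_2>0$, define the profiles

$$U_j(x):=c_j\Big(1-\frac{x^2}{d_j^2}\Big)_+^\beta,\qquad d_j^2:=\frac{2c_j^{q-1}}{w''(z_j)},\qquad G_j(x):=\frac1{L_j}\,U_j\Big(\frac x{L_j}\Big).$$

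We regard $U=(U_1,U_2)$ and $G=(G_1,G_2)$ as functions on $\{1,2\}\times\mathbb R$. The next lemma says that one spike can be widened if the other is narrowed, subject to a single balance condition.

**Lemma 4.3** *Suppose that*

$$(L_1^2-1)\,c_1^qd_1+(L_2^2-1)\,c_2^qd_2=0.\tag{14}$$

*Then for small $\epsilon>0$ there are bounded, piecewise continuous functions $g_\epsilon\ge0$, supported in $[\xi_k,\xi_{k+3}]$, such that*

$$\frac{\|Tg_\epsilon\|_p}{\|g_\epsilon\|_p}\to\frac{\|U\|_p}{\|G\|_p}\qquad\text{as }\epsilon\to0,\quad1\le p\le\infty.$$

**Proof.** Put

$$v:=c_1^{q-1}\phi_1+c_2^{q-1}\phi_2,\qquad u_\epsilon:=(v-\epsilon^{-2}w)_+^\beta.$$

The function $|v(t)|\min_j(t-z_j)^2/w(t)$ is bounded on $(\xi_1,b)\setminus\{z_1,z_2\}$. Indeed, $w''(z_j)>0$, and $v/w$ is constant on $(\xi_1,\xi_2)$ and on $(\xi_{k+4},b)$. Hence $u_\epsilon$ is supported in the two intervals $|t-z_j|\le R\epsilon$, for some $R$ independent of $\epsilon$.

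Enlarge $R$ so that $\Omega:=\{1,2\}\times[-R,R]$ contains the supports of $U$ and $G$. For a function $F$ on $[a,b]$, write $\hat F(j,x):=F(z_j+\epsilon x)$ for $(j,x)\in\Omega$. By Taylor's formula, $\hat u_\epsilon\to U$ uniformly on $\Omega$.

Denote the rescaled basis $\hat\phi_1,\hat\phi_2,\epsilon^{-1}\hat\psi_1,\epsilon^{-1}\hat\psi_2,\epsilon^{-2}\hat w$ by $y_1^\epsilon,\dots,y_5^\epsilon$. These functions converge uniformly on $\Omega$ to

$$(y_1,\dots,y_5)=\big(\delta_{1j},\ \delta_{2j},\ \delta_{1j}x,\ \delta_{2j}x,\ \tfrac12w''(z_j)x^2\big).$$

We claim that $\int_\Omega(U-G)y_\ell=0$ for every $\ell$. For $\ell\le4$ this holds because $U_j$ and $G_j$ are even and have equal mass. For $\ell=5$, note that $\int x^2G_j=L_j^2\int x^2U_j$. Moreover $w''(z_j)\int x^2U_j$ equals $c_j^qd_j$ times a constant depending only on $\beta$. So the claim for $\ell=5$ is (14).

Let $\Omega_0:=\{(j,x)\mid|x|\le L_jd_j/2\}$. On this set $G$ has a positive lower bound, and $y_1,\dots,y_5$ are linearly independent. Consider the linear system

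$$\sum_{m=1}^5\zeta_m\int_{\Omega_0}y_m^\epsilon y_\ell^\epsilon=\int_\Omega(\hat u_\epsilon-G)\,y_\ell^\epsilon,\qquad\ell=1,\dots,5.$$

Its matrix tends to a nonsingular Gram matrix, and its right side tends to zero. For small $\epsilon$ it therefore has a solution $\zeta$, and $\zeta\to0$. Define $g_\epsilon$ by

$$\hat g_\epsilon:=G+\chi_{\Omega_0}\sum_m\zeta_my_m^\epsilon,$$

with $g_\epsilon=0$ outside the two intervals $|t-z_j|\le R\epsilon$.

For small $\epsilon$ we have $g_\epsilon\ge0$, and $\hat g_\epsilon\to G$ uniformly. By construction $g_\epsilon-u_\epsilon$ is orthogonal to $S_5$. It is orthogonal to the other B-splines because it is supported in $[\xi_k,\xi_{k+3}]$. Lemma 2.2(i) gives $Tg_\epsilon=u_\epsilon$. The scaling factor $\epsilon^{1/p}$ cancels in the quotient of the norms. $\square$

**Theorem 4.4** *Let $k\ge3$, $1<q<\infty$ and $1\le p\le\infty$. Let $\Delta$ be any mesh with at least $k+5$ points. Then $K_p(\Delta)<\infty$ if and only if $p\in\{1,q\}$.*

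**Proof.** We know that $K_q(\Delta)=1$.

For $p=1$, let $g>0$, $u=Tg=s_+^\beta$ and $v=\sum B_i$. On the first knot interval $u$ is a multiple of $B_1^\beta$, and on the last it is a multiple of $B_n^\beta$. Between these intervals $v$ has a positive lower bound. So there is a constant $C$, depending only on $\Delta$, $k$ and $q$, with

$$\|u\|_1\le C\langle u,v\rangle=C\langle g,v\rangle\le C\|g\|_1.$$

Now let $p\notin\{1,q\}$, and fix $L>1$. Put $(i,j)=(1,2)$ if $p>q$, and $(i,j)=(2,1)$ if $p<q$. Take

$$L_i=L,\qquad L_j=\tfrac12,\qquad c_i=c,\qquad c_j=1.$$

Condition (14) reads $(L^2-1)c^qd_i=\frac34d_j$, that is,

$$(L^2-1)\,c^{(3q-1)/2}=\frac34\Big(\frac{w''(z_i)}{w''(z_j)}\Big)^{1/2}.$$

We define $c$ by this equation and let $z_1\uparrow\xi_{k+1}$ with $z_2$ fixed. By Lemma 4.2(iii), $c\to\infty$ if $p>q$, and $c\to0$ if $p<q$. For finite $p$ we get, in both cases,

$$\frac{\|U_j\|_p^p}{\|U_i\|_p^p}=\frac{d_j}{c^pd_i}=\frac43(L^2-1)\,c^{q-p}\to0.$$

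For $p=\infty$ we have $\|U_j\|_\infty/\|U_i\|_\infty=1/c\to0$.

Finally,

$$\|G\|_p\le L^{1/p-1}\|U_i\|_p+2\|U_j\|_p,\qquad\|U\|_p\ge\|U_i\|_p.$$

Lemma 4.3 now gives $K_p(\Delta)\ge L^{1-1/p}$. Since $p>1$ and $L$ is arbitrary, $K_p(\Delta)=\infty$. $\square$

### 4.3 Divergence for a Single Function

The uniform boundedness principle does not apply to the nonlinear operator $T$. Lemma 2.2 nevertheless allows the classical gliding hump argument.

**Corollary 4.5** *Let $k\ge2$ and $1<q<\infty$. There exist $f\in C^k[a,b]$ with $f^{(k)}\ge0$, and meshes $\Delta_m$ with mesh size tending to zero, such that the constrained best interpolants $\sigma_m$ of $f$ satisfy $\|\sigma_m^{(k)}\|_\infty\to\infty$. For $k\ge3$ the meshes can be taken uniform.*

**Proof.** We first claim the following. For all $\delta\in(0,b-a)$ and $M>0$, there are a mesh with all intervals shorter than $\delta$, and a continuous $g\ge0$ with compact support in $(b-\delta,b)$, such that $\|Tg\|_\infty>M\|g\|_\infty$.

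For $k\ge3$, take a uniform mesh with step less than $\delta/5$ and at least $k+5$ points. Use the function from the proof of Theorem 4.4 with $p=\infty$. For $k=2$, place a small scaled copy of the chain from the proof of Theorem 3.4 next to $b$, with $p=\infty$ and $\rho$ large. Complete the mesh to the left by short intervals, as Lemma 3.3 permits.

In both cases $g$ is piecewise continuous. It has continuous majorants with the same maximum norm, with compact support in $(b-\delta,b)$, and arbitrarily close to $g$ in $L^q$. Lemma 2.2(iii) gives the claim.

Write $T_m$ for the operator on $\Delta_m$. Using the claim and homogeneity, choose $\delta_m$, $\Delta_m$, $g_m$ and $\epsilon_m>0$ inductively, in this order, so that:

(a) $\delta_m\downarrow0$, $(k+2)\delta_m<b-a$, and $g_1,\dots,g_{m-1}$ vanish on $[b-(k+2)\delta_m,b]$;

(b) the intervals of $\Delta_m$ are shorter than $\delta_m$, and $g_m\ge0$ is continuous with compact support in $(b-\delta_m,b)$;

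(c) $\|g_m\|_\infty\le2^{-m}\min\{1,\epsilon_1,\dots,\epsilon_{m-1}\}$ and $\|T_mg_m\|_\infty>m$;

(d) $\|T_m(g_m+r)\|_\infty>m$ whenever $0\le r\le\epsilon_m$.

Property (d) can be arranged by Lemma 2.2(iii).

The sum $g=\sum g_m$ is continuous and nonnegative. It vanishes on $[b-(k+2)\delta_m,b-\delta_m]$, which contains the support of a B-spline of $\Delta_m$. By Lemma 2.2(iv),

$$T_mg\ge T_m\Big(g_m+\sum_{l>m}g_l\Big).$$

By (c) and (d), $\|T_mg\|_\infty>m$. Take any $f$ with $f^{(k)}=g$. $\square$

## 5 Open Problems

For a linear projection, a bound on its norm gives an error bound in terms of the distance to its range. This step is not available for $T$. It would be useful to know on which meshes, for $k=q=2$, the error $\|f''-\sigma''\|_\infty$ is bounded by a constant times the distance in $L^\infty$ from $f''$ to $S$. Corollary 4.5 shows that some restriction on the meshes is necessary.

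For $1<p<\infty$, $p\ne q$, we have determined the order of $K_p(\rho)$ but not its exact value. For $k\ge3$ we have not determined whether $k+5$ is the least number of points for which Theorem 4.4 holds. The same questions can be asked for best interpolation in a strip, described in [14], where the constraint acts on the function itself.

## References

[1] Z. Ciesielski, *Properties of the orthonormal Franklin system*, Studia Math. 23 (1963), pp. 141–157.

[2] C. de Boor, *A Practical Guide to Splines*, Springer-Verlag, New York, 1978.

[3] C. de Boor, *On the (bi)infinite case of Shadrin's theorem concerning the $L_\infty$-boundedness of the $L_2$-spline projector*, Proc. Steklov Inst. Math. 277, Suppl. 1 (2012), pp. 73–78.

[4] A.L. Dontchev and B.D. Kalchev, *Duality and well-posedness in convex interpolation*, Numer. Funct. Anal. Optim. 10 (1989), pp. 673–689.

[5] A.L. Dontchev, H.-D. Qi, and L. Qi, *Convergence of Newton's method for convex best interpolation*, Numer. Math. 87 (2001), pp. 435–456.

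[6] A.L. Dontchev, H.-D. Qi, and L. Qi, *Quadratic convergence of Newton's method for convex interpolation and smoothing*, Constr. Approx. 19 (2003), pp. 123–143.

[7] U. Hornung, *Interpolation by smooth functions under restrictions on the derivatives*, J. Approx. Theory 28 (1980), pp. 227–237.

[8] G. Iliev and W. Pollul, *Convex interpolation with minimal $L_\infty$-norm of the second derivative*, Math. Z. 186 (1984), pp. 49–56.

[9] G. Iliev and W. Pollul, *Convex interpolation by functions with minimal $L_p$ norm $(1<p<\infty)$ of the $k$th derivative*, Mathematics and Mathematical Education (Sunny Beach, 1984), Bulg. Akad. Nauk, Sofia, 1984, pp. 31–42.

[10] L.D. Irvine, S.P. Marin, and P.W. Smith, *Constrained interpolation and smoothing*, Constr. Approx. 2 (1986), pp. 129–151.

[11] S. Karlin and Z. Ziegler, *Chebyshevian spline functions*, SIAM J. Numer. Anal. 3 (1966), pp. 514–543.

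[12] T.M. Lebair and J. Shen, *Uniform Lipschitz property of nonnegative derivative constrained B-splines and applications to shape constrained estimation*, arXiv:1510.05314, 2015.

[13] C.A. Micchelli, P.W. Smith, J. Swetits, and J.D. Ward, *Constrained $L_p$ approximation*, Constr. Approx. 1 (1985), pp. 93–102.

[14] H.-D. Qi, *Some theoretical aspects on Newton's method for constrained best interpolation*, preprint, University of Southampton, 2004.

[15] A.Yu. Shadrin, *The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture*, Acta Math. 187 (2001), pp. 59–137.
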